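# Geometry-Dependent Limits of Causal Repair: The Learning–Assessment Frontier for General Identified Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can make the gain of its repair easier to assess by giving up some accuracy. Cheng, Liu and Xie (2026) found the exchange rate for a scalar effect with identifiable magnitude and unknown sign. We solve the corresponding problem for Gaussian shift experiments with an arbitrary auxiliary channel and a Hilbert-valued effect. One deterministic modulus bounds the joint minimax risk on both sides. The attaining learner moves toward the circumcenter of the effects that the data cannot exclude.

The modulus gives sharp frontiers with $k$ diagnostics and learning allowance $\eta$. If the unknown signs form a class with star number $\mathfrak s$, the worst-case assessment exponent is $2k\eta/\mathfrak s$. On a smooth identified set, the risk falls through integer powers of $1/k$ at explicit thresholds. In particular, an unknown direction leaves a $k^{-2}$ floor at every nontrivial allowance. For a translated pulse, that floor persists at small fixed allowances exactly when the pulse has two square-integrable derivatives. Between one and two derivatives, removing it costs a polynomial factor in the learning rate, and we compute the exact exponent.

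## 1 Introduction

The benefit of a trained correction is uncertain because it depends on the effect that the correction tries to estimate. The learner has some control over this uncertainty. If its repair helps equally under all plausible effects, then the gain is known even though the effect is not.

Cheng, Liu and Xie (2026) made this a minimax problem by choosing the repair and its assessor together, subject to uniform learning MSE $\eta$. In their scalar experiment, auxiliary data reveal a magnitude and $k$ diagnostics reveal a sign. Learning at the scale $1/k$ leaves an assessment floor of order $k^{-2}$, and abstention lowers it exponentially in $k\eta$. Their construction relies on there being only two candidate effects, and they leave other channels and unknown geometry open. We ask: *what property of the candidate effects sets the price of an assessable repair?*

For Gaussian shift experiments, the answer is their *local circumradius*. Our main result is a finite-sample comparison between the joint risk and a modulus that measures how flat the gain can be made within the learning allowance. It requires no convexity, smoothness or symmetry of the parameter set, and no identification by the auxiliary channel.

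Three families show how much the geometry matters. For heterogeneous signs, the frontier is determined exactly by the star number of active learning. For smooth sets, the exponential trade-off of the scalar model is replaced by a staircase of polynomial rates. For rough curves the exponential trade-off returns, although the candidates form a continuum. An intermediate range of roughness gives regular parametric models in which assessment beyond $k^{-2}$ is possible only for learners that converge at a polynomially slower rate.

## 2 Experiment, identified set, and assessment target

Let $\mathcal H,\mathcal H'$ be separable real Hilbert spaces. The parameter $q=(h,\vartheta)$ ranges over a known compact set $\mathcal Q\subset\mathcal H\times\mathcal H'$ with $|h|\le1$. Here $h$ is the error of a fixed reference predictor, and $\vartheta$ is the standardized mean of the auxiliary channel. We observe

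$$X=\mu_q+Z,\qquad \mu_q=(\sqrt k\,h,\ \vartheta),$$

where $Z$ is standard Gaussian white noise. The first component summarizes $k$ unit-variance diagnostics. The Kullback–Leibler divergence is $K(q,q')=\frac12|\mu_q-\mu_{q'}|^2$. The relation between $\vartheta$ and $h$ is arbitrary and may involve contamination or an unknown calibration.

**Local width.** We assume that $q\mapsto\langle Z,\mu_q\rangle$ has a continuous version. Let $w\ge1$ be the smallest number such that

$$\mathbb E\sup_{q':\,|\mu_{q'}-\mu_q|\le u}|\langle Z,\mu_{q'}-\mu_q\rangle|\le wu\qquad\text{for all }q\text{ and }u\ge1 .$$

In finite dimensions, $w^2$ is at most the dimension of $X$.

**Joint learning and assessment.** A repair $a\in\mathcal H$ has realized gain

$$G(a,h)=|h|^2-|h-a|^2=2\langle a,h\rangle-|a|^2 .$$

Following Cheng, Liu and Xie, define

$$\mathcal R(\eta)=\inf\Big\{\sup_q\mathbb E_q\,(g-G(a,h))^2:\ \sup_q\mathbb E_q|a-h|^2\le\eta\Big\}.$$

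The infimum is over jointly randomized rules $(a,g)$ based on $X$. We call $\log(1/(k^2\mathcal R))$ the *assessment exponent*.

**Identified sets.** If the auxiliary data are exact and place $h$ in a set $S$, we take $\mathcal Q=S\times\{0\}$. When $|h|$ is constant on $S$, assessing the gain is equivalent to assessing the realized loss $|a-h|^2$.

**Causal interpretation.** Let $Y=\theta^\top W+\xi$, where $W\sim N(0,I_d)$ and $(W,\xi)$ is jointly Gaussian. Let $c$ be the observational regression coefficient and put $h=\theta-c$. The outcome variance under $\operatorname{do}(W=0)$ exceeds the observational residual variance by $|h|^2$. A control arm therefore identifies a sphere, which has two points when $d=1$. Repeating the scalar experiment across covariate strata identifies a magnitude function and leaves a pattern of signs.

## 3 A general learning–assessment frontier

For $\gamma>0$, define the *hedging modulus*

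$$\Omega_\gamma(\eta)=\sup_{q}\ \inf_{|a-h|^2\le\eta}\ \sup_{q'}\ \langle a,h'-h\rangle^2\,e^{-\gamma K(q,q')}. \tag{1}$$

In (1), a repair near $h$ is chosen so that its gain changes little at alternatives that are hard to exclude. The parameter $\gamma$ multiplies the precision of both channels.

**Theorem 1 (General frontier).** *In every experiment of Section 2, $\mathcal R(\eta)\ge\Omega_2(\eta)$. For each $\varepsilon\in(0,1/4)$ there is a constant $C$, depending only on $\varepsilon$, such that*

$$\mathcal R(\eta)\ge e^{-Cw^2}\,\Omega_{1+\varepsilon}\big((1+\varepsilon)\eta\big), \tag{2}$$

*and, whenever $Cw^2/k\le\eta\le1$,*

$$\mathcal R(\eta)\le e^{Cw^2}\min\Big\{\Omega_{1/C}\big((1-\varepsilon)\eta\big),\ \ \eta^{-C}\,\Omega_{1-\varepsilon}\big((1-\varepsilon)\eta\big)\Big\}. \tag{3}$$

For bounded width, the first term in (3) gives polynomial rates up to constants. The second gives exponential rates with their leading constant.

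At a fixed allowance, the exponential rate has a direct geometric form. For an identified set $S$, let $\Pi_{h,u}$ be the projection onto the closed span of $\{h'-h:h'\in S,\ |h'-h|\le u\}$. Put

$$\rho(u)=\sup_{h\in S}|\Pi_{h,u}h| .$$

Suppose that $|h|$ is constant on $S$. Then $a$ is equidistant from $h$ and $h'$ exactly when $a\perp h'-h$. Hence $h-\Pi_{h,u}h$ is the center of the smallest sphere passing through all points of $S$ within distance $u$ of $h$, and $|\Pi_{h,u}h|$ is its radius.

**Corollary 2 (Circumradius law).** *Fix any identified set $S$ as in Section 2, $u>0$ and $\eta\in(0,1)$. As $k\to\infty$,*

$$\rho(u)^2<\eta\ \Longrightarrow\ \mathcal R(\eta)\le e^{-ku^2/2+o(k)},\qquad \rho(u)^2>\eta\ \Longrightarrow\ \mathcal R(\eta)\ge e^{-ku^2/2-o(k)}.$$

The corollary needs no bound on $w$, so it also covers nonparametric sets.

## 4 Circumcenter hedging: construction and proof mechanism

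Fix a countable dense set $\mathcal Q_0\subset\mathcal Q$. A *hedge* assigns to each $q\in\mathcal Q_0$ and $\tau\ge1$ a repair $a(q,\tau)$ with $|a(q,\tau)-h|^2\le\tau\eta$.

> **Algorithm 1: Hedged repair and gain assessment**
>
> **Inputs:** $X$; a hedge; slack $\delta=\varepsilon/2$; the number $B=C(\delta)w^2$ specified in (8).
>
> **Misfit:** For each $q$, set $U_q=\sup_{q'}\{|\langle X-\mu_q,\mu_{q'}-\mu_q\rangle|-\delta K(q,q')\}$.
>
> **Fit:** Set $N=\lceil\min_qU_q\rceil+1$. Let $\hat q=(\hat h,\hat\vartheta)$ be the first point of $\mathcal Q_0$ with $U_{\hat q}\le N$.
>
> **Allowance multiplier:** Set $\tau=1+\delta\exp(\delta N/2-B-1)$.
>
> **Repair and report:** Return $a=a(\hat q,\tau)$ and $g=G(a,\hat h)$.

**Proposition 3 (Risk of a hedge).** *For each $\varepsilon\in(0,1/4)$ there is $C=C(\varepsilon)$ with the following property. Suppose that $k\eta\ge Cw^2$ and that, for all $q\in\mathcal Q_0$, $q'\in\mathcal Q$ and $\tau\ge1$,*

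$$\langle a(q,\tau),h'-h\rangle^2\le\omega\,\big\{e^{K(q,q')/C}+\tau^{-C}e^{(1-\varepsilon)K(q,q')}\big\}. \tag{4}$$

*Then Algorithm 1 has learning MSE at most $(1+\varepsilon)\eta$ and assessment MSE at most $e^{Cw^2}\omega$.*

**Why let the allowance depend on the misfit?** A nearest-point estimator chooses a wrong parameter once the noise travels half the distance to it. To make that parameter look typical, the noise must travel almost the whole distance. Algorithm 1 uses its smallest allowance on typical data and hedges more on ambiguous data. Ambiguous data are rare, so the additional learning cost is small.

**A lower bound for every learner.** On one event of high probability under $q$, all likelihood ratios against $q$ are bounded below simultaneously. The mean repair on that event is a single vector near $h$. Jensen's inequality shows that this vector hedges against every alternative at once. Thus any successful procedure supplies a feasible point in (1).

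## 5 Changing the geometry changes the price of assessment

### Heterogeneous signs

Let $\mathcal C$ be a class of at least two measurable $\{\pm1\}$-valued functions. For a known covariate law $P$ and a known magnitude function $r\ge0$ with $\int r^2dP\le1$, let $S$ be the closure of $\{r\sigma:\sigma\in\mathcal C\}$ in $L^2(P)$. Write $\mathcal R_{\mathcal C}$ for the supremum of $\mathcal R$ over $(P,r)$.

The *star number* $\mathfrak s$ of Hanneke and Yang (2015) is the supremum of the integers $n$ with the following property. There are points $x_1,\dots,x_n$ and functions $\sigma_0,\dots,\sigma_n\in\mathcal C$ such that $\sigma_i(x_j)\ne\sigma_0(x_j)$ exactly when $i=j$. It equals $1$ for a single common sign, $2$ for thresholds, $p$ for unrestricted signs on $p$ strata, and $\infty$ for intervals.

**Theorem 4 (Star-number frontier).**

*(a) If $\mathfrak s<\infty$, $\eta_k\le1/2$ and $k\eta_k\to\infty$, then*

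$$\log\frac1{k^2\mathcal R_{\mathcal C}(\eta_k)}\sim\frac{2k\eta_k}{\mathfrak s}.$$

*(b) If $\mathfrak s=\infty$, then $\mathcal R_{\mathcal C}(\eta)\ge4e^{-4}(1-\sqrt\eta)^2k^{-2}$ for all integers $k\ge1$ and all $\eta<1$.*

*(c) Let $\mathcal C\subset\{\pm1\}^p$, and let the magnitudes be unknown. That is, $h=(r_i\sigma_i)_{i\le p}$ with $r_i\ge0$, $|r|\le1$ and $\sigma\in\mathcal C$, and $\vartheta=(h_i^2/\sqrt{E_k})_{i\le p}$. If $\ell_k=\log(1/(k^2E_k))\to\infty$ and $\eta_k$ is as in (a), then*

$$\log\frac1{k^2\mathcal R(\eta_k)}\sim\min\Big\{\ell_k,\ \frac{2k\eta_k}{\mathfrak s}\Big\}.$$

The case $p=1$ of (c) is the known-variance form of the frontier of Cheng, Liu and Xie.

### Smooth identified sets

Let $S$ be a compact embedded $C^\infty$ manifold of positive finite dimension, possibly with boundary. Let $O_j(h)$ be the span of the derivatives of orders $1,\dots,j$ of a local parametrization at $h$. Put $\rho_j=\sup_h|\Pi_{O_j(h)}h|$, with $\rho_0=0$.

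**Theorem 5 (Staircase of rates).** *For every integer $j\ge0$ and every fixed $\eta$ with $\rho_j^2<\eta<\rho_{j+1}^2$,*

$$\mathcal R(\eta)\asymp k^{-(j+1)}.$$

For the sphere $|h|=r$ in dimension $d\ge2$, we have $\rho_1=0$ and $\rho_2=r$. The floor $k^{-2}$ therefore holds at every allowance below $r^2$, the allowance at which making no repair becomes feasible.

For a curve of constant norm, $\rho_2$ is the largest radius of statistical curvature in the sense of Efron (1975). For translates of a unit-norm Gaussian bump, the risk has order $k^{-2}$ when $\eta<1/3$ and order $k^{-4}$ when $1/3<\eta<7/15$.

### Effects of unknown location

Let $f\in L^2(\mathbb R)$ have unit norm, and let $S=\{h_t=f(\cdot-t):|t|\le1\}$. Put

$$\varphi=|\hat f|^2/(2\pi),\qquad I=\int\xi^2\varphi,\qquad J=\int\xi^4\varphi .$$

Thus $I$ is the Fisher information per diagnostic, and $J<\infty$ exactly when $f''\in L^2$.

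**Theorem 6 (Smoothness thresholds).**

*(a) If $J<\infty$, then $\mathcal R(\eta)\asymp k^{-2}$ for every fixed $0<\eta<I^2/J$. If $J=\infty$, then $\mathcal R(\eta)=O(k^{-j})$ for every fixed $\eta>0$ and every $j$.*

*(b) Suppose that $\varphi(\xi)\sim c|\xi|^{-1-2\alpha}$ as $|\xi|\to\infty$, with $c>0$. Define*

$$x(\eta)=\begin{cases}\dfrac{\sqrt\pi}{\Gamma(\alpha+\frac12)\Gamma(1-\alpha)}\;k\eta,&0<\alpha<1,\\[3ex] 2Ik\left(\dfrac{c\,\Gamma(2-\alpha)\Gamma(3-\alpha)}{I^2}\,\eta\right)^{1/(2-\alpha)},&1<\alpha<2 .\end{cases} \tag{5}$$

*If $\eta_k\to0$ and $x(\eta_k)\to\infty$, then $\log(1/(k^2\mathcal R(\eta_k)))\sim x(\eta_k)$. If $x(\eta_k)$ is bounded, then $\mathcal R(\eta_k)\gtrsim k^{-2}$.*

Part (a) holds for every $f$. Part (b) includes the normalized pulses $x_+^{\alpha-1/2}e^{-x}$, for which $\alpha=1/2$ is a jump and $\alpha=3/2$ is a kink. Both can be learned with MSE $O(1/k)$. To assess the loss with MSE $o(k^{-2})$, the jump requires only $\eta\gg k^{-1}$, while the kink requires $\eta\gg k^{-1/2}$.

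**Table 1.** The learning allowance needed to pass the $k^{-2}$ floor.

| Identified set | Condition for $\mathcal R=o(k^{-2})$ |
|---|---|
| Sign class with $\mathfrak s<\infty$, worst case | $k\eta\to\infty$ |
| Pulse with $0<\alpha<1$ | $k\eta\to\infty$ |
| Pulse with $1<\alpha<2$ | $k^{2-\alpha}\eta\to\infty$ |
| Pulse with $f''\in L^2$ | No fixed $\eta<I^2/J$ suffices |
| Sphere of radius $r$, $d\ge2$ | No fixed $\eta<r^2$ suffices |
| Sign class with $\mathfrak s=\infty$, worst case | No fixed $\eta<1$ suffices |

## 6 Scope and interpretation

**What is held fixed?** The noise level is known, the reference is deterministic, and sampling is nonadaptive. In the scalar case, Cheng, Liu and Xie also treat unknown variance, a fitted reference and adaptive policies. We do not extend those features.

**Where is the general bound loose?** The factor $e^{Cw^2}$ is bounded wherever Section 5 uses it, but it does not give the dependence of polynomial rates on a growing dimension. The factor $\eta^{-C}$ in (3) hides exponents of order $\log(1/\eta)$ or smaller. Proposition 3 removes that factor when the hedge improves quickly with the allowance, as it does in Theorems 4 and 6(b).

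**The repair need not be a candidate effect.** A circumcenter usually lies outside $S$. The upper bounds use this freedom and assume that $S$ is correctly specified. They concern accurate assessment of the gain and do not guarantee that it is positive.

## 7 Relation to prior work

**Assessing a learned rule.** The joint criterion, the $k^{-2}$ floor and the use of abstention to enlarge the exponent are due to Cheng, Liu and Xie (2026). Rukhin (1988) earlier considered choosing a decision together with an estimate of its loss. Fourdrinier and Wells (2012) survey loss estimation. Cai and Guo (2018) and Gastpar et al. (2024) prove that accurate learning can obstruct accurate assessment in other models. We add a matching description of the trade-off for general parameter sets.

**Moduli, constrained risk, and erasures.** Definition (1) inserts the choice of a repair into a two-point modulus in the tradition of Donoho and Liu (1991). The bound $\Omega_2\le\mathcal R$ uses the change of measure of Brown and Low (1996). Trading occasional indecision for a better error exponent is the principle of erasure and list decoding (Forney, 1968). The misfit statistic is a Gaussian version of the offset process of Liang, Rakhlin and Sridharan (2015).

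**Disagreement and the star number.** Abstaining on a disagreement region is standard in selective classification (El-Yaniv and Wiener, 2010). Hanneke and Yang (2015) identified the star number as the worst-case disagreement coefficient, and we reprove the inequality we need. Puchkin and Zhivotovskiy (2021) and Jiang (2026) use the star number in analyses of learning with abstention. In Theorem 4 it gives the exact exponent for assessing a realized gain.

**Rough models and Hilbert spheres.** Dachian et al. (2018) survey location estimation for cusp signals. Alexander and Stolarsky (1974) and Carando, Galicer and Pinasco (2015) relate the radii of Hilbert embeddings to energy integrals. Our limiting problem for $\alpha<1$ is their problem for an interval. We evaluate it with an identity of Pólya and Szegő (1931). Related extremals appear in linear estimation of a stationary mean (Adenstedt, 1974).

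## 8 Conclusion

In Gaussian shift experiments, the price of an assessable repair is the distance that the learner must move to equalize its gain across plausible effects. This distance explains the scalar frontier and also yields the star-number law, the staircase on smooth sets, and the polynomial price for moderately rough signals. Sharp dependence on a growing dimension and the value of adaptive diagnostics remain open.

## Appendix A. Proof guide

Appendix B proves the general results. Appendices C, D and E prove Theorems 4, 5 and 6. We use three standard tools (see Boucheron, Lugosi and Massart, 2013).

- **Gaussian concentration.** The supremum of a centered Gaussian process with variances at most $s^2$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2s^2)}$.
- **Dudley's entropy bound.** The expected supremum of the increments is at most a universal multiple of $\int\sqrt{\log \mathcal N(\delta)}\,d\delta$, where $\mathcal N$ is the covering number. A finite integral gives a continuous version. In particular, $w=O(1)$ if every ball of radius $u$ in $S$ is covered by $C(u/\delta)^C$ balls of radius $\delta\le u$.
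- **VC entropy.** A class of sets of VC dimension $d$ has $\mathcal N(\delta)\le(C/\delta)^{Cd}$ for $\delta\le1$ in $L^2$ of any probability measure.

## Appendix B. The general frontier

### B.1 Offset suprema

Fix the true parameter $q$. Write $v=\mu_{q'}-\mu_q$ and $K=|v|^2/2$, so that under $q$ the log likelihood ratio of $q'$ is $\langle Z,v\rangle-K$. Put

$$F_\beta=\sup_{q'}\{|\langle Z,v\rangle|-\beta K\}\ge0 .$$

**Lemma 7.** *If $0<\lambda<\beta\le1$, then $\mathbb Ee^{\lambda F_\beta}\le e^{Cw^2}$ with $C=C(\lambda,\beta)$.*

*Proof.* Split the parameters into shells $j-1\le|v|\le j$. If $F_\beta>y\ge0$, then for some $j\ge1$,

$$\sup_{|v|\le j}|\langle Z,v\rangle|>y+\beta(j-1)^2/2 .$$

This supremum has mean at most $wj$. Put $A_j=y/j+\beta j/2$. Gaussian concentration gives

$$\mathbb P(F_\beta>y)\le\sum_{j\ge1}\exp\{-(A_j-2w)_+^2/2\}.$$

For $s\in(0,1)$, we have

$$(A_j-2w)_+^2\ge(1-s)A_j^2-4w^2/s,\qquad A_j^2\ge2\beta y+\beta^2j^2/4 .$$

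Hence $\mathbb P(F_\beta>y)\le C(s,\beta)\,e^{2w^2/s}e^{-(1-s)\beta y}$. Choose $s$ with $(1-s)\beta>\lambda$ and integrate. ∎

### B.2 Lower bounds in Theorem 1

Let $(a,g)$ be feasible with maximum assessment risk $R<\infty$. On every transcript,

$$2\langle a,h'-h\rangle=\big(g-G(a,h)\big)-\big(g-G(a,h')\big). \tag{6}$$

First put $\bar a=\mathbb E_qa$, so that $|\bar a-h|^2\le\eta$. The ratio $dP_q/dP_{q'}$ has second moment $e^{2K}$ under $q'$. Taking $\mathbb E_q$ in (6) and applying Cauchy–Schwarz gives

$$2|\langle\bar a,h'-h\rangle|\le\sqrt R\,(1+e^K)\le2\sqrt R\,e^K$$

for every $q'$. Thus $\Omega_2(\eta)\le R$.

For (2), Lemma 7 gives $y_0=C(\varepsilon)w^2$ such that $\mathcal E=\{F_\varepsilon\le y_0\}$ has $P_q(\mathcal E)\ge1/(1+\varepsilon)$. On $\mathcal E$, every $q'$ satisfies $dP_{q'}/dP_q\ge e^{-y_0-(1+\varepsilon)K}$. Squaring (6) and changing measure gives

$$\mathbb E_q\big[\langle a,h'-h\rangle^2\mathbf 1_{\mathcal E}\big]\le R\,e^{y_0+(1+\varepsilon)K}.$$

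Now put $\bar a=\mathbb E_q[a\mid\mathcal E]$, which does not depend on $q'$. By Jensen's inequality,

$$|\bar a-h|^2\le(1+\varepsilon)\eta,\qquad \langle\bar a,h'-h\rangle^2e^{-(1+\varepsilon)K}\le(1+\varepsilon)e^{y_0}R .$$

Since $q$ was arbitrary, this proves (2). ∎

We will bound the modulus below as follows. Take $q_0,\dots,q_n\in\mathcal Q$ and $v=\sum_i\lambda_i(h_i-h_0)$. Every $a$ with $|a-h_0|^2\le\eta$ satisfies $|\langle a,v\rangle|\ge|\langle h_0,v\rangle|-\sqrt\eta\,|v|$. Therefore

$$\Omega_\gamma(\eta)\ge\frac{\big(|\langle h_0,v\rangle|-\sqrt\eta\,|v|\big)_+^2}{(\sum_i|\lambda_i|)^2}\ \exp\Big\{-\gamma\max_iK(q_0,q_i)\Big\}. \tag{7}$$

### B.3 Proof of Proposition 3

By Lemma 7, choose $B=C(\delta)w^2$ such that, for every true parameter,

$$\mathbb Ee^{\delta F_\delta/2}\le e^B,\qquad\mathbb Ee^{(1-\delta)F_1}\le e^B. \tag{8}$$

The misfit $U_q$ is continuous in $q$, so $\hat q$ exists. The pair $(N,\hat q)$ takes countably many values, so the rule is measurable.

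At the true parameter, $U_q=F_\delta$. Thus $N\le F_\delta+2$, and (8) gives $\mathbb E\tau\le1+\delta$. Put $\hat v=\mu_{\hat q}-\mu_q$ and $\hat K=|\hat v|^2/2$. Testing $U_{\hat q}\le N$ at the true parameter gives $2\hat K-\langle Z,\hat v\rangle-\delta\hat K\le N$. Since $\langle Z,\hat v\rangle-\hat K\le F_1\le F_\delta$,

$$(1-\delta)\hat K\le N+F_1,\qquad \hat K\le4F_\delta+4. \tag{9}$$

**Learning.** We have $|\hat h-h|^2\le2\hat K/k$. By (8), (9) and Jensen's inequality, $\mathbb E\hat K\le8B/\delta+4$. Minkowski's inequality gives

$$(\mathbb E|a-h|^2)^{1/2}\le\sqrt{(1+\delta)\eta}+\sqrt{(16B/\delta+8)/k}.$$

This is at most $\sqrt{(1+\varepsilon)\eta}$ when $k\eta\ge Cw^2$ and $C$ is large enough.

**Assessment.** The error is $g-G(a,h)=2\langle a,\hat h-h\rangle$. By (4), its square is at most

$$4\omega\{e^{\hat K/C}+\tau^{-C}e^{(1-\varepsilon)\hat K}\}.$$

Take $C\ge8/\delta$. The first term in braces has mean at most $e^{B+1}$, by (8) and (9). For the second, use $1-\varepsilon\le(1-\delta)^2$, (9) and the definition of $\tau$:

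$$e^{(1-\varepsilon)\hat K}\le e^{N}e^{(1-\delta)F_1},\qquad e^N\le(\tau e^{B+1}/\delta)^{2/\delta}.$$

The second term therefore has mean at most $(e^{B+1}/\delta)^{2/\delta}e^B$. Enlarging $C$ completes the proof. ∎

### B.4 Upper bounds in Theorem 1

The infimum in (1) is attained, because the ball is weakly compact and the objective is weakly lower semicontinuous. Apply Proposition 3 at the allowance $\eta'=(1-\varepsilon)\eta$, noting that $(1+\varepsilon)\eta'\le\eta$.

For the first bound, use the minimizer in $\Omega_{1/C}(\eta')$ for every $\tau$. Then (4) holds with $\omega=\Omega_{1/C}(\eta')$.

For the second, use the minimizer in $\Omega_{1-\varepsilon}(\eta')$ when $\tau\eta'<1$, and use $a=0$ otherwise. Then (4) holds with $\omega=(\eta')^{-C}\Omega_{1-\varepsilon}(\eta')$. Enlarging $C$ gives (3). ∎

### B.5 Proof of Corollary 2

Let $m(r)=\sup_h\mathbb E\sup_{|h'-h|\le r}|\langle Z,h'-h\rangle|$, with $h,h'\in S$. A continuous Gaussian process on a compact set has an integrable supremum. Hence $m$ is bounded and $m(r)\to0$ as $r\to0$. For each $r_0>0$,

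$$w\le1+m(r_0)\sqrt k+m(2)/r_0,$$

so $w^2=o(k)$.

If $\rho(u)^2\le(1-\varepsilon)\eta$, the repair $a=h-\Pi_{h,u}h$ gives $\Omega_{1-\varepsilon}((1-\varepsilon)\eta)\le4e^{-(1-\varepsilon)ku^2/2}$.

If $\rho(u)^2>(1+\varepsilon)\eta$, there are $h_0$ and finitely many points within distance $u$ of it for which the numerator in (7) is positive at allowance $(1+\varepsilon)\eta$. This configuration does not depend on $k$.

Apply (3) and (2), respectively, and then let $\varepsilon\downarrow0$. ∎

### B.6 Hedges that are exact near the fit

**Lemma 8.** *Fix $\varepsilon\in(0,1/4)$ and $A\ge1$. Suppose that $w=O(1)$, $k\eta\to\infty$, $x\to\infty$, and a hedge satisfies*

$$\langle a(q,\tau),h'-h\rangle^2\le A\,k^{-2}K^2\,\mathbf 1\{K\ge x\max(1,\tau/A)\}.$$

*Then $\mathcal R((1+\varepsilon)\eta)\lesssim k^{-2}e^{-(1-2\varepsilon)x}$.*

*Proof.* For $K\ge y$, we have $K^2\lesssim e^{\varepsilon K}\le e^{-(1-2\varepsilon)y}e^{(1-\varepsilon)K}$. For large $x$ and all $\tau\ge1$,

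$$\tau^Ce^{-(1-2\varepsilon)x\max(1,\tau/A)}\le A^Ce^{-(1-2\varepsilon)x}.$$

So (4) holds with $\omega\asymp k^{-2}e^{-(1-2\varepsilon)x}$. ∎

In each application we replace $\eta$ by $\eta/(1+\varepsilon)$, let $k\to\infty$, and then let $\varepsilon\downarrow0$.

## Appendix C. Sign classes: proof of Theorem 4

**Lower bounds.** Let $P$ be uniform on the $n$ points of a star, let $r\le1$ be constant, and put $h_i=r\sigma_i$. Then $\sum_i(h_i-h_0)=-2h_0$ and $K(q_0,q_i)=2kr^2/n$. By (7),

$$\Omega_\gamma(\eta)\ge4r^2(r-\sqrt\eta)_+^2\,n^{-2}e^{-2\gamma kr^2/n}. \tag{10}$$

Taking $n=k$, $r=1$ and $\gamma=2$ proves (b).

For (a), take $n=\mathfrak s$ and $r^2=(1+2\varepsilon)\eta$. This experiment has $w^2\le\mathfrak s$, so (2) and (10) give

$$k^2\mathcal R(\eta)\gtrsim(k\eta)^2\exp\{-2(1+\varepsilon)(1+2\varepsilon)k\eta/\mathfrak s\}.$$

Since $\mathcal R$ is nonincreasing in $\eta$, this also gives the floor in Table 1 when $k\eta$ is bounded.

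In (c), the points of a star have equal auxiliary means, so the same bound holds. Also take a unit vector $h$ supported on one coordinate, and put $h'=(1-\sqrt{E_k})h$. Then $K\le kE_k/2+2$, and (7) gives $\mathcal R\ge\Omega_2\gtrsim E_k$.

**The disagreement region.** Let $\mathfrak s<\infty$ and $dm=r^2dP$. Fix $\sigma\in\mathcal C$ and $h=r\sigma$. For $h'=r\sigma'$, we have $|h'-h|^2=4m\{\sigma'\ne\sigma\}$.

From any finite family of sets $\{\sigma'\ne\sigma\}$, choose a minimal subfamily with the same union. Each of its members contains a point that lies in no other member. These points form a star, so the subfamily has at most $\mathfrak s$ members.

Apply this to the finite subfamilies of a countable dense subset of $\{r\sigma':\sigma'\in\mathcal C,\ |r\sigma'-h|<u\}$. Their union is a measurable set $D$ such that

$$m(D)\le\mathfrak su^2/4,\qquad h'=h\ \text{ a.e. off }D\ \text{ whenever }h'\in S,\ |h'-h|<u. \tag{11}$$

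Every shattered set is a star, so the sets $\{\sigma'\neq\sigma\}$ have VC dimension at most $\mathfrak s$. The VC entropy bound shows that $S$ is compact and that the noise is continuous on $S$. Applied to $m$ restricted to $D$, it also bounds the expected supremum over the ball in (11) by $C\sqrt{\mathfrak s\,m(D)}\le C\mathfrak su$. The centers $r\sigma$ are dense in $S$. Hence $w\le C\mathfrak s$, uniformly in $(P,r)$.

**Upper bound in (a).** Choose $\mathcal Q_0$ among the points $r\sigma$. Set $u^2=4\tau\eta/\mathfrak s$ and $a(q,\tau)=h\mathbf 1_{D^c}$. By (11), $|a-h|^2\le\tau\eta$.

The inner product $\langle a,h'-h\rangle$ vanishes when $|h'-h|<u$. Since $|h'|=r$ pointwise almost everywhere, its absolute value is always at most $|h'-h|^2/2=K/k$. Lemma 8 applies with $A=1$ and $x=2k\eta/\mathfrak s$.

**Upper bound in (c).** Here $w^2\le2p$. For $h=r\sigma$, let $m$ give mass $r_i^2$ to coordinate $i$. Let $D$ be the union of all sets $\{\sigma''\ne\sigma\}$, $\sigma''\in\mathcal C$, of mass less than $\tau\eta/\mathfrak s$. As above, $m(D)\le\tau\eta$, so $a=h\mathbf 1_{D^c}$ is a hedge.

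For $h'=r'\sigma'$, put

$$y=2k\,m\{\sigma'\ne\sigma\},\qquad \Delta=\sum_i|r_i'^2-r_i^2|,\qquad x=2k\eta/\mathfrak s .$$

Write $h'-h=(r'-r)\sigma'+(r\sigma'-h)$. Both $\sum_ir_i|r_i'-r_i|$ and $|r'-r|^2$ are at most $\Delta$. Therefore

$$|\langle a,h'-h\rangle|\le\Delta+\frac yk\mathbf 1\{y\ge\tau x\},\qquad |h'-h|\ge\sqrt{2y/k}-\sqrt\Delta .$$

The auxiliary channel contributes at least $\Delta^2/(2pE_k)$ to $K$. Thus $\Delta^2\le2pE_kK$, and

$$K\ge(1-\varepsilon)y-\frac{k\Delta}{2\varepsilon}+\frac{\Delta^2}{2pE_k}\ge(1-\varepsilon)y-\frac{pk^2E_k}{8\varepsilon^2}.$$

The last term tends to zero. It follows that

$$\Delta^2\lesssim E_ke^{K/C},\qquad y^2\mathbf 1\{y\ge\tau x\}\lesssim e^{-(1-3\varepsilon)\tau x}e^{(1-\varepsilon)K}.$$

For large $x$, (4) therefore holds with $\omega\asymp E_k+k^{-2}e^{-(1-3\varepsilon)x}$. As $\varepsilon\downarrow0$, the resulting exponent matches the two lower bounds. ∎

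## Appendix D. Smooth sets: proof of Theorem 5

Cover $S$ by finitely many bi-Lipschitz charts on balls or half-balls, with bounded derivatives up to order $j+2$. Dudley's bound gives $w=O(1)$.

**Upper bound.** Choose $\varepsilon$ with $\rho_j^2\le(1-\varepsilon)\eta$, and take $a=h-\Pi_{O_j(h)}h$. This vector has norm at most one and is orthogonal to all derivatives of orders $1,\dots,j$ at $h$. Taylor's theorem gives

$$|\langle a,h'-h\rangle|\le C|h'-h|^{j+1}$$

uniformly for nearby pairs. After enlarging $C$, the bound holds for all pairs. Hence $\Omega_\gamma((1-\varepsilon)\eta)\lesssim k^{-(j+1)}$ for every fixed $\gamma>0$, and (3) applies.

**Lower bound.** Choose $h$ with $|\Pi_{O_{j+1}(h)}h|>\sqrt\eta$, and a chart $\Phi$ with $\Phi(0)=h$. Every $a$ with $|a-h|^2\le\eta$ has $|a|\le2$ and $|\Pi_{O_{j+1}(h)}a|\ge c_1>0$.

The space $O_{j+1}(h)$ is spanned by finitely many derivatives of $\Phi$. So the Taylor polynomial of degree $j+1$ of $z\mapsto\langle a,\Phi(z)-h\rangle$ has a coefficient of size at least $c_2>0$. By equivalence of norms on polynomials, its maximum modulus on the ball or half-ball of radius $k^{-1/2}$ is at least $c_3k^{-(j+1)/2}$.

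On that set the Taylor remainder is $O(k^{-(j+2)/2})$ and $K=O(1)$. All constants are uniform in $a$. Hence $\mathcal R(\eta)\ge\Omega_2(\eta)\gtrsim k^{-(j+1)}$. ∎

**The examples.** For a unit-speed curve of constant norm, $\langle h,\dot h\rangle=\langle\dot h,\ddot h\rangle=0$ and $\langle h,\ddot h\rangle=-1$. Thus $|\Pi_{O_2(h)}h|=1/|\ddot h|$, the radius of curvature.

For the Gaussian bump, take Fourier transforms and rescale. Then $1-\rho_j^2$ is the minimum of $\mathbb E|p(\xi)|^2$ over polynomials of degree at most $j$ with $p(0)=1$, where $\xi\sim N(0,1)$. Expansion in Hermite polynomials gives $(1+\frac12)^{-1}$ for $j=2,3$ and $(1+\frac12+\frac38)^{-1}$ for $j=4$.

## Appendix E. Translated pulses: proof of Theorem 6

Write $e_t(\xi)=1-\cos t\xi$ and $D(t)^2=|h_t-h_0|^2=2\int e_t\varphi$. For a real even $u\in L^2(\varphi)$, define $a_s$ by $\hat a_s=(1-u)\hat h_s$. Plancherel's identity gives

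$$|a_s-h_s|^2=\int u^2\varphi,\qquad\langle a_s,h_{s+t}-h_s\rangle=\int ue_t\varphi-\tfrac12D(t)^2. \tag{12}$$

### E.1 Proof of part (a)

**The case $J<\infty$.** Here $D(t)\asymp|t|$ on $[-2,2]$, so $w=O(1)$. The choice $a=h$ has $\langle a,h'-h\rangle=-|h'-h|^2/2$, and (3) gives $\mathcal R\lesssim k^{-2}$.

For the lower bound, put $T=k^{-1/2}$ and $v=h_T+h_{-T}-2h_0$. Then $|\langle h_0,v\rangle|\sim IT^2$, $|v|\le\sqrt J\,T^2$ and $K\le I/2$. By (7), $\Omega_2(\eta)\gtrsim k^{-2}$ when $\eta<I^2/J$.

**The case $J=\infty$.** Fix $j$. Let $\mathcal B$ be the space of bounded, compactly supported even functions $b$ with $\int b\,\xi^{2i}\varphi=0$ for $1\le i\le j$.

This space is dense in the even part of $L^2(\varphi)$. Indeed, let an even $g$ be orthogonal to $\mathcal B$. On bounded, compactly supported even functions, the functional $b\mapsto\int bg\varphi$ is then a linear combination of the $j$ constraints. So $g$ agrees $\varphi$-almost everywhere with a combination of $\xi^2,\dots,\xi^{2j}$. Since $J=\infty$, only the zero combination lies in $L^2(\varphi)$.

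Choose $b\in\mathcal B$ such that $u=1-b$ satisfies $\int u^2\varphi\le\eta/4$. Taylor expansion in (12) gives

$$|\langle a_s,h_t-h_s\rangle|\le C|t-s|^{2j+2}.$$

To estimate $t$, project the data onto a bounded symmetric frequency band of positive $\varphi$-mass. The projected curve is bi-Lipschitz in $t$, so it has bounded width. Its maximum likelihood estimator $\hat t$ satisfies $\hat K\le\langle Z,\hat v\rangle$, and hence $\hat K\le2F_{1/2}$. By Lemma 7, every moment of $k|\hat t-t|^2$ is uniformly bounded.

Return $a_{\hat t}$ and report $G(a_{\hat t},h_{\hat t})$. The root learning MSE is at most $\sqrt\eta/2+o(1)$, because $D$ is bounded and continuous at zero. The assessment MSE is $O(k^{-2j-2})$. This argument does not need the noise to be continuous on $S$. ∎

### E.2 The limiting extremal problem

For the rest of the appendix, assume the hypothesis of part (b). Put $\varphi_0=c|\xi|^{-1-2\alpha}$ and $\alpha_*=\min(\alpha,1)$. Define $D_0(t)^2=2\int e_t\varphi_0$ if $\alpha<1$, and $D_0(t)^2=It^2$ if $\alpha>1$. In both cases $D_0(t)=D_0(1)|t|^{\alpha_*}$.

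Splitting the frequency integrals at a large fixed point gives $D(t)\sim D_0(t)$ as $t\to0$. It also gives, on $[-2,2]$,

$$D(t)\asymp|t|^{\alpha_*},\qquad\int e_t^2\varphi\lesssim|t|^{2\alpha}. \tag{13}$$

In particular, $w=O(1)$.

**Lemma 9.** *The closed span of $\{e_t:|t|\le1\}$ in $L^2(\varphi_0)$ contains a function $u_0$ with $\int u_0e_t\varphi_0=D_0(t)^2/2$ for $|t|\le1$. With $\beta=2-\alpha$, its squared norm is*

$$R_0^2=\frac{\Gamma(\alpha+\frac12)\Gamma(1-\alpha)}{2\sqrt\pi}D_0(1)^2\quad(\alpha<1),\qquad R_0^2=\frac{I^2}{c\,4^\beta\Gamma(\beta)\Gamma(\beta+1)}\quad(\alpha>1).$$

*Proof.* Pólya and Szegő (1931) proved that, for $|\lambda|<1$ and $|t|\le1$,

$$\int_{-1}^1|t-s|^\lambda(1-s^2)^{-(1+\lambda)/2}ds=\pi/\cos(\pi\lambda/2).$$

Let $\pi_\lambda$ be the probability measure on $[-1,1]$ with density proportional to $(1-s^2)^{-(1+\lambda)/2}$. The identity becomes

$$\int|t-s|^\lambda d\pi_\lambda(s)=m_\lambda:=\Gamma(\tfrac{1+\lambda}2)\Gamma(1-\tfrac\lambda2)/\sqrt\pi . \tag{14}$$

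The Fourier transform of $\pi_\lambda$ is $j_{-\lambda/2}$, where $j_\nu(\xi)=\Gamma(\nu+1)(2/\xi)^\nu J_\nu(\xi)$ is the normalized Bessel function. For $\operatorname{Re}\nu>-1$, the function $j_\nu$ is even and entire of exponential type one, with $j_\nu(0)=1$. On the real line it is $O((1+|\xi|)^{-\operatorname{Re}\nu-1/2})$, locally uniformly in $\nu$.

We also need an approximation of $j_\nu$. Let $\kappa$ be a smooth even probability density supported in $[-1,1]$, and let $s_n\uparrow1$ with $1/2\le s_n<1$. By the Paley–Wiener theorem,

$$j_\nu(s_n\xi)\,\hat\kappa((1-s_n)\xi)=\hat g_n(\xi)$$

for a smooth even $g_n$ supported in $[-1,1]$ with integral one. The functions $\hat g_n$ converge pointwise to $j_\nu$, obey the same growth bound, and equal $1+O(\xi^2)$ near zero, uniformly in $n$. These bounds justify the dominated convergence used below.

*Case $\alpha<1$.* For $\alpha<1/2$, apply (14) with $\lambda=2\alpha$ to obtain

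$$\int\big(1-j_{-\alpha}(\xi)\cos t\xi\big)|\xi|^{-1-2\alpha}d\xi=m_{2\alpha}\int e_1|\xi|^{-1-2\alpha}d\xi,\qquad|t|\le1. \tag{15}$$

Both integrals converge absolutely and locally uniformly for $0<\operatorname{Re}\alpha<1$. By analytic continuation, (15) holds for all $\alpha\in(0,1)$.

Put $u_0=1-j_{-\alpha}$. Subtracting (15) at $t=0$ gives $\int j_{-\alpha}e_t\varphi_0=0$. Hence $\int u_0e_t\varphi_0=\int e_t\varphi_0=D_0(t)^2/2$.

The functions $u_n=1-\hat g_n=\int e_tg_n(t)\,dt$ lie in the closed span. They converge to $u_0$ in both $L^1(\varphi_0)$ and $L^2(\varphi_0)$, and $\int u_0u_n\varphi_0=\int u_n\varphi_0$. Therefore $R_0^2=\int u_0\varphi_0=m_{2\alpha}D_0(1)^2/2$.

*Case $\alpha>1$.* For $\beta<1/2$, integrate (14) with $\lambda=-2\beta$ against the triangle function $z\mapsto(|t|-|z|)_+$. The triangle has integral $t^2$ and Fourier transform $2e_t/\xi^2$. The transform of $|z|^{-2\beta}$ is $2\Gamma(1-2\beta)\sin(\pi\beta)|\xi|^{2\beta-1}$. Parseval's formula and the duplication and reflection formulas for $\Gamma$ give

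$$\int j_\beta\,e_t\,|\xi|^{2\beta-3}d\xi=4^\beta\Gamma(\beta)\Gamma(\beta+1)\,t^2/2,\qquad|t|\le1 .$$

Analytic continuation extends this to $0<\beta<1$. Hence $u_0=A\xi^2j_\beta$ satisfies the required equation, with $A=I/(c\,4^\beta\Gamma(\beta)\Gamma(\beta+1))$.

The functions $u_n=A\xi^2\hat g_n=A\int e_tg_n''(t)\,dt$ lie in the closed span and converge to $u_0$ in $L^2(\varphi_0)$. Finally, $\int u_0u_n\varphi_0=A\int(It^2/2)g_n''(t)\,dt=AI$. So $R_0^2=AI$. ∎

Put $\rho_*(T)=R_0T^{2\alpha_*-\alpha}$. Substituting the values of $R_0$ shows that (5) is equivalent to

$$x(\eta)=kD_0(T)^2/2\qquad\text{where }\rho_*(T)^2=\eta. \tag{16}$$

### E.3 An exact hedge for the actual pulse

An exponential risk bound requires exact equalization of the gain, so the limiting solution must be corrected.

**Lemma 10.** *As $T\to0$, there are real even functions $u_T$ such that $\int u_Te_t\varphi=D(t)^2/2$ for all $|t|\le T$, and $\int u_T^2\varphi\le(1+o(1))\rho_*(T)^2$.*

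*Proof.* Write $\|y\|_*^2=\int y^2/\varphi_0$. All $C^3$ norms are taken on $[-2,2]$.

*Step 1: smooth errors can be corrected at high frequencies.* We claim that there are $\delta_0$ and $C$ with the following property. Let $\delta\le\delta_0$, and let $\psi\in C^3$ be even with $\psi(0)=0$. Then there is an even $y$, vanishing on $|\xi|\le\delta$, such that $\psi(t)=\int e_ty$ on $[-1,1]$ and $\|y\|_*\le C\|\psi\|_{C^3}$.

Take a smooth even cutoff $\chi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Put $y_1=-\widehat{\chi\psi}/(2\pi)$. Then $\chi\psi(t)=\int e_ty_1$ and $|y_1|\le C\|\psi\|_{C^3}(1+|\xi|)^{-3}$. Since $\alpha<2$, this bounds $\|y_1\|_*$.

Keep the part of $y_1$ on $|\xi|>\delta$. The remaining error $\int_{|\xi|\le\delta}e_ty_1$ has $C^3$ norm at most $C\delta^3\|\psi\|_{C^3}\le\frac12\|\psi\|_{C^3}$. Repeat the construction on this error and sum the geometric series.

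*Step 2: rescaling.* Put $\varphi_T(\xi)=T^{-1-2\alpha}\varphi(\xi/T)$ and $A_T=T^{2\alpha_*-2\alpha}$. For fixed $\delta$, we have $\varphi_T/\varphi_0\to1$ uniformly on $|\xi|>\delta$. Suppose that $y$ is even, vanishes on $|\xi|\le\delta$, and satisfies

$$\int e_ty=A_T^{-1}\int e_t\varphi_T,\qquad|t|\le1. \tag{17}$$

Set $u_T(\xi)=A_T\,y(T\xi)/\varphi_T(T\xi)$ for $|T\xi|>\delta$, and $u_T=0$ otherwise. This function satisfies the required equation, and

$$\int u_T^2\varphi=(1+o(1))\,T^{4\alpha_*-2\alpha}\|y\|_*^2 .$$

*Step 3: solving (17).* If $\alpha<1$, put

$$y^\circ=(u_0\varphi_0+\varphi_T-\varphi_0)\mathbf 1_{|\xi|>\delta},\qquad\psi(t)=\int_{|\xi|\le\delta}e_t\,(u_0\varphi_0+\varphi_T-\varphi_0).$$

If $\alpha>1$, put

$$y^\circ=(u_0\varphi_0+\varphi_T/A_T)\mathbf 1_{|\xi|>\delta},\qquad\psi(t)=\int_{|\xi|\le\delta}e_tu_0\varphi_0+\Big[T^{-2}\int_{|\xi|\le\delta/T}e_{Tt}\,\varphi-\frac{It^2}2\Big].$$

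By Lemma 9, in both cases the right side of (17) equals $\int e_ty^\circ+\psi(t)$ on $[-1,1]$. Also $\limsup_{T\to0}\|y^\circ\|_*\le R_0$, where for $\alpha>1$ we use $A_T\to\infty$.

It remains to bound $\psi$. For $|\xi|\le1$, the function $t\mapsto e_t(\xi)$ has $C^3$ norm $O(\xi^2)$. The function $\xi^2|u_0|\varphi_0$ is integrable near zero. If $\alpha<1$, then

$$\int_{|\xi|\le\delta}\xi^2\varphi_T\longrightarrow\int_{|\xi|\le\delta}\xi^2\varphi_0=O(\delta^{2-2\alpha}).$$

If $\alpha>1$, the bracketed term tends to zero in $C^3$ by dominated convergence, with a multiple of $\xi^2\varphi$ as envelope. In both cases,

$$\lim_{\delta\to0}\limsup_{T\to0}\|\psi\|_{C^3}=0 .$$

Add to $y^\circ$ the correction for $\psi$ from Step 1. This solves (17). Letting $T\to0$ and then $\delta\to0$ gives the norm bound. ∎

### E.4 Proof of part (b)

**Upper bound.** Use $u_T$ in (12). The inner product vanishes for $|t|\le T$. For $T<|t|\le2$, Cauchy–Schwarz and (13) bound its absolute value by

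$$\tfrac12D(t)^2+CT^{2\alpha_*-\alpha}|t|^\alpha\lesssim D(t)^2=2K/k .$$

On this range $K\ge(1-o(1))kD_0(T)^2/2$, where $o(1)$ refers to $T\to0$.

By Lemma 10 and (16), for each $\varepsilon$ there is therefore $\eta_0\in(0,1)$ with the following property. Every allowance $\eta'\le\eta_0$ admits repairs with

$$\langle a,h'-h\rangle^2\le Ck^{-2}K^2\,\mathbf 1\{K\ge(1-\varepsilon)x(\eta')\}.$$

Define the hedge by using $\eta'=\min(\tau\eta,\eta_0)$ when $\tau\eta<1$, and $a=0$ otherwise. The ratio $x(\eta)/\eta$ is nondecreasing. For $\eta\le\eta_0$ and $\tau\eta<1$, it follows that $x(\eta')\ge x(\eta)\max(1,\eta_0\tau)$. Also, $x(\eta_k)\to\infty$ implies $k\eta_k\to\infty$. Lemma 8 now gives

$$\liminf_k\frac{\log(1/(k^2\mathcal R(\eta_k)))}{x(\eta_k)}\ge1 .$$

**Lower bound.** Since $u_0$ lies in the closed span, there is a finite sum $v_0=\sum_i\lambda_ie_{t_i}$ with $|t_i|\le1$ such that

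$$\int v_0^2\varphi_0=1,\qquad\sum_i\lambda_iD_0(t_i)^2/2=\int u_0v_0\varphi_0\ge(1-\varepsilon)R_0 .$$

Put $v=\sum_i\lambda_i\{h_0-(h_{Tt_i}+h_{-Tt_i})/2\}$. Its Fourier transform is $\hat f(\xi)v_0(T\xi)$. The function $v_0$ is bounded and is $O(\xi^2)$ at zero. Since $\alpha<2$, as $T\to0$ we have

$$|v|\sim T^\alpha,\qquad\langle h_0,v\rangle=\sum_i\lambda_iD(Tt_i)^2/2\ge(1-\varepsilon-o(1))R_0T^{2\alpha_*}.$$

Choose $T$ so that $(1-2\varepsilon)\rho_*(T)=\sqrt{(1+\varepsilon)\eta_k}$. At allowance $(1+\varepsilon)\eta_k$, the numerator in (7) is then at least a positive multiple of $T^{4\alpha_*}\asymp x(\eta_k)^2/k^2$. By (16), every divergence in (7) is eventually at most $(1+O(\varepsilon))x(\eta_k)$. Inequality (2) gives

$$k^2\mathcal R(\eta_k)\gtrsim x(\eta_k)^2\exp\{-(1+O(\varepsilon))x(\eta_k)\}.$$

Letting $k\to\infty$ and then $\varepsilon\downarrow0$ gives the matching exponent.

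If $x(\eta_k)$ is bounded, increase $\eta_k$ until $x(\eta_k)$ equals a fixed positive constant. This cannot increase the risk, and $\eta_k$ still tends to zero. The last display then gives $\mathcal R\gtrsim k^{-2}$. ∎
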